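# Markov Decision Processes with Imperfectly Informed Opponents

Claude

*Autonomous unpublished manuscript*

We study an ergodic Markov decision process whose rewards are chosen by an opponent that sees the agent only through a noisy monitor of the last few steps. The opponent has unlimited memory and may react to its signals in any way. We show that sublinear policy regret is possible if and only if all deterministic stationary policies generate the same law of signals. In that case, the regret over $T$ steps is $O(T^{3/4})$. We then determine all exponents that the minimax regret can have: they form the set $[1/2,3/4]\cup\{1\}$, and each occurs with one state and two actions. When rewards are observed only along the trajectory, the same condition characterizes sublinear regret, and the largest sublinear exponent is $5/6$. Finally, for memoryless monitors, we determine up to constant factors the regret against the realized rewards. It is sublinear exactly when the monitor has the independence property of Burke's theorem for queues.

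*Key words:* Markov decision processes; online learning; policy regret; imperfect monitoring

*MSC subject classification:* Primary: 90C40; secondary: 68Q32, 91A26

## 1. Introduction.

In an online Markov decision process (MDP), an agent controls a Markov chain while an opponent picks a new reward function $r_t$ at every step. The agent wants to earn almost as much as the best stationary policy. If the chain is ergodic and the opponent is *oblivious*, that is, fixes the rewards in advance, then a cumulative regret of order $\sqrt T$ is achievable (Even-Dar et al. [14], Neu et al. [21]). Yu et al. [25] showed that an opponent that sees the agent's history can force linear regret. They asked how to model the levels of obliviousness between these extremes, suggesting imperfect monitoring as one possibility, and what regret each level permits. We answer this question for noisy monitors with a finite window.

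Once the opponent reacts to the agent, there are two ways to evaluate a competing policy $\mu$. Yu et al. [25] evaluate it on the reward functions that were realized. The *policy regret* of Arora et al. [2] lets the opponent react to $\mu$ as well:

$$\max_\mu\ \mathbb E^\mu\sum_{t<T}r_t(s_t,a_t)-\mathbb E\sum_{t<T}r_t(s_t,a_t).$$

This compares the agent with what it would actually have earned by following $\mu$. It is our main subject, and we return to the first notion in §7.

EXAMPLE 1.1 (DEMAND AND AUDITS). An agent manages an inventory, and an opponent sets prices. The opponent receives a noisy reading of the exogenous demand, which tells it something about the stock. It also receives a noisy audit flag, which indicates that the agent has recently taken two different actions in the same state. These signals do not distinguish one deterministic stationary policy from another. However, the flag exposes *changes* of policy, and the opponent may punish an agent that appears to be learning.

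Against an unrestricted opponent that sees the agent's actions, policy regret is linear (Arora et al. [2]). The positive results known to us therefore restrict how the opponent *uses* its information. They assume bounded memory (Merhav et al. [20], Arora et al. [2], Cesa-Bianchi et al. [9]), fading memory (Liu et al. [19]), or an opponent that runs a no-regret algorithm (Dinh et al. [13]). We restrict only what the opponent *sees*. A single signal may affect all later rewards.

The agent must then learn without being noticed. This connects our problem to the square-root law of covert communication (Bash et al. [5]), which has versions for best-arm identification (Chang and Bloch [10]) and for MDPs with a fixed reward (Santi et al. [23]). In those works, covertness is an imposed constraint. Here it is forced by regret minimization, and it competes with the need to follow arbitrary rewards.

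Our results can also be compared with partial monitoring, where it is the learner that has imperfect signals. Finite games of that kind have only the exponents $0$, $1/2$, $2/3$, and $1$ (Bartók et al. [4]). Lattimore [18] obtained a continuum of exponents by allowing infinitely many outcomes. Our continuum arises from fixed finite sets of actions and signals, as one probability varies.

The contributions of this paper are as follows.

- A necessary and sufficient condition on the monitor for sublinear policy regret, and a gap: the minimax regret is either $O(T^{3/4})$ or $\Omega(T)$ (Theorem 4.1).
- The exact set of minimax exponents, $[1/2,3/4]\cup\{1\}$ (Theorem 5.1 and Corollary 5.1).
- The same condition for on-trajectory observations, with a sharp gap at $T^{5/6}$. One algorithm attains this bound without knowing the transitions or the monitor, and without seeing the signals (Theorems 6.1 and 6.2).
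- For memoryless monitors and the regret of Yu et al. [25], the minimax order $\sqrt T+\beta T$, where $\beta$ is an explicit one-step quantity (Theorem 7.1).

Section 2 sets up the model, and §3 shows why the restrictions on the monitor are needed. The gap is proved in §4 and the continuum in §5. Sections 6 and 7 treat on-trajectory observations and realized rewards, and §8 lists open questions. The lemmas are proved in the appendix.

## 2. Problem definition.

The MDP has a finite state set $S$, a finite action set $A$ with $|A|\ge2$, a transition kernel $P$, and a fixed initial state $s_0$. A *monitor* produces signals $y_0,y_1,\dots$, and we write $y_{<t}=(y_0,\dots,y_{t-1})$. Each step $t=0,\dots,T-1$ has four parts.

(i) The opponent chooses $r_t:S\times A\to[0,1]$ as an arbitrary function of $y_{<t}$.

(ii) The agent sees $s_t$, chooses $a_t$, and earns $r_t(s_t,a_t)$.

(iii) The state $s_{t+1}$ is drawn from $P(\cdot\mid s_t,a_t)$, and the monitor draws $y_t$.

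(iv) Both players see $y_t$, and the agent sees $r_t$.

The agent may randomize, and it knows $P$, the monitor, and $T$. The opponent knows the agent's strategy. Randomizing would not help the opponent, so we take it to be deterministic. For a fixed opponent, the reward functions are therefore functions of the signals.

Let $\Sigma$ be the set of stationary policies and $\Gamma\subset\Sigma$ the set of deterministic ones. We write $\Pr^\mu$ and $\mathbb E^\mu$ when the policy $\mu$ is followed, and $\Pr$ and $\mathbb E$ for the agent. The *history* $h_t$ consists of $s_t$ and all earlier states, actions, and signals. For any history $h$, $\Pr^\mu(\cdot\mid h)$ is the law obtained by following $\mu$ from $h$ onward.

### 2.1. Assumptions.

ASSUMPTION 2.1 (ERGODICITY). *Every policy in $\Gamma$ induces an irreducible aperiodic chain.*

Unlike the assumption of Yu et al. [25], this excludes transient states. Every stationary policy dominates $1/|A|$ times a deterministic one. Hence there are $L$ and $p_0>0$ such that all $L$-step transition probabilities of all policies in $\Sigma$ are at least $p_0$.

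ASSUMPTION 2.2 (NOISY FINITE-WINDOW MONITOR). *There are $n\ge1$ and $\kappa>0$ with the following properties. The signal $y_t$ lies in a finite set determined by $t\bmod n$. Its conditional law depends only on $t\bmod n$, the pairs $(s_j,a_j)$ with $t-n<j\le t$, the state $s_{t+1}$, and the signals $y_j$ with $t-n<j<t$. This law gives every signal probability at least $\kappa$.*

Variables with negative indices are blank. The window restricts only the monitor, and the opponent remembers all its signals. The letters $C$ and $c$ denote positive constants that may change from line to line. They do not depend on $T$ or on the opponent.

### 2.2. Regret.

DEFINITION 2.1 (MINIMAX POLICY REGRET). Let

$$R_T=\inf_{\text{agent}}\ \sup_{\text{opponent}}\ \Big\{\max_{\mu\in\Gamma}\mathbb E^\mu\sum_{t<T}r_t(s_t,a_t)-\mathbb E\sum_{t<T}r_t(s_t,a_t)\Big\}.$$

The *exponent* of the MDP and monitor is $\limsup_{T\to\infty}\ln R_T/\ln T$.

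DEFINITION 2.2 (NONREVEALING MONITOR). The monitor is *nonrevealing* if $(y_t)_{t\ge0}$ has the same law under all $\mu\in\Gamma$. We denote this law by $Q$. Otherwise, the monitor is *revealing*.

Testing this property amounts to testing the equivalence of finitely many probabilistic automata, which can be done by linear algebra (Tzeng [24]).

LEMMA 2.1 (ELEMENTARY LOWER BOUNDS). *For every monitor, $R_T\ge\sqrt T/4$. For a revealing monitor, $R_T=\Omega(T)$.*

We shall use the standard inequality for exponential weights (Auer et al. [3], Cesa-Bianchi and Lugosi [8]). If $l_0,l_1,\dots$ are nonnegative vectors indexed by $\Gamma$, and $w_i$ is the probability vector proportional to $\exp(-\zeta\sum_{j<i}l_j)$, then for every $\mu$,

$$\sum_i\langle w_i,l_i\rangle-\sum_i l_i(\mu)\le\frac{\ln|\Gamma|}{\zeta}+\frac\zeta2\sum_i\langle w_i,l_i^2\rangle.\tag{1}$$

## 3. Counterexamples.

A nonrevealing monitor does not by itself permit sublinear regret. In the following examples there is one state, $A=\{0,1\}$, and the monitor is nonrevealing. Given the agent, let $i$ be an action with $\Pr(a_0\ne i)\ge1/2$.

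EXAMPLE 3.1 (NO NOISE). Let $y_t=\mathbf 1\{a_t\ne a_{t-1}\}$, with $y_0=0$. The opponent pays $1$ for action $i$ until it sees a signal $1$, and pays nothing otherwise. Playing $i$ throughout earns $T$, whereas an agent with $a_0\ne i$ earns at most $1$. The regret is at least $(T-1)/2$.

EXAMPLE 3.2 (NO FINITE WINDOW). Let $y_t\in\{-1,1\}$ have mean $\frac12\mathbf 1\{a_t\ne a_0\}$. In the first half of the game, only action $i$ pays $1$. In the second half, both actions pay $1$ if the signals of the first half sum to at most $T/16$, and both pay $0$ otherwise. Playing $i$ throughout earns $T-o(T)$. An agent with $a_0\ne i$ either loses at least $T/4$ in the first half or, outside an event of exponentially small probability, loses the second half. The regret is at least $T/8-o(T)$.

EXAMPLE 3.3 (UNKNOWN HORIZON). Let $y_t\in\{-1,1\}$ have mean $\frac12\mathbf 1\{a_t\ne a_{t-1}\}$, and consider an agent that does not depend on $T$. If it never switches, its regret is linear. Otherwise, for some initial rewards, some event concerning finitely many signals is less likely than under $Q$. An opponent that subsequently pays only on this event forces linear regret. This is why we give the horizon to the agent.

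## 4. Learning without being noticed.

We now show that, under our assumptions, every nonrevealing monitor permits regret $O(T^{3/4})$.

### 4.1. Algorithm description.

For $\mu\in\Gamma$, define the filtered reward

$$g_t(\mu)=\mathbb E^\mu[r_t(s_t,a_t)\mid y_{<t}].$$

The agent can compute it once $r_t$ is revealed. We feed these rewards to the shrinking dartboard algorithm of Geulen et al. [15], with an unusually small learning rate $\eta$.

**Algorithm 1 (Filtered dartboard)**

(i) (*Initialize.*) Let $w_0$ be uniform on $\Gamma$, and draw $\mu_0$ from $w_0$.

(ii) (*Update.*) At step $t$, follow $\mu_t$. Then set $w_{t+1}(\mu)\propto w_t(\mu)e^{-\eta(1-g_t(\mu))}$.

(iii) (*Restart.*) With probability $e^{-\eta(1-g_t(\mu_t))}$, keep $\mu_{t+1}=\mu_t$. Otherwise, draw $\mu_{t+1}$ from $w_{t+1}$.

The times of the changes must be random. A change at a predictable time can shift the law of the signals by a constant, which the opponent can turn into linear regret. A change that occurs with probability $\eta$ per step shifts the law of all $T$ signals by only $O(\eta\sqrt T)$.

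### 4.2. Results.

THEOREM 4.1 (CHARACTERIZATION AND GAP). *Suppose that Assumptions 2.1 and 2.2 hold. If the monitor is revealing, then $R_T=\Omega(T)$. If it is nonrevealing, then Algorithm 1 with $\eta=T^{-3/4}\sqrt{\ln|\Gamma|}$ has policy regret at most*

$$C\,T^{3/4}\sqrt{\ln|\Gamma|}$$

*against every opponent, where $C$ depends only on $L$, $p_0$, $n$, and $\kappa$.*

REMARK 4.1. With one state, $g_t(a)=r_t(a)$. The algorithm then uses neither the signals nor the description of the monitor.

REMARK 4.2. The proof works for any finite subset of $\Sigma$ in place of $\Gamma$. Changing each action distribution of a policy by $T^{-2}$ in total variation changes its expected total reward by at most $1$. Using a net, we conclude that the regret with respect to all of $\Sigma$ is $O(T^{3/4}\sqrt{\ln T})$ if all policies in $\Sigma$ have the same signal law, and linear otherwise.

The proof needs two lemmas. The first is a form of the classical forgetting property of hidden Markov filters (Cappé et al. [7]). Let $\xi_t=(s_{t-n+1},a_{t-n+1},\dots,s_{t-1},a_{t-1},s_t)$.

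LEMMA 4.1 (FORGETTING). *Suppose that Assumption 2.2 holds. From step $\tau$ on, let the actions follow rules $\nu_\tau,\nu_{\tau+1},\ldots\in\Sigma$, each of which may depend on earlier signals. Suppose that every product of $L$ consecutive transition matrices of these rules has entries at least $p_1>0$. There are $C$ and $\rho<1$, depending only on $L,p_1,n,\kappa$, such that for all histories $h,h'$ at step $\tau$ with the same signals, and every string $\omega=(y_\tau,\dots,y_{t-1})$,*

$$\Pr(\omega\mid h)\le C\Pr(\omega\mid h'),\qquad \|\Pr(\xi_t\in\cdot\mid h,\omega)-\Pr(\xi_t\in\cdot\mid h',\omega)\|_1\le C\rho^{t-\tau}.$$

For a nonrevealing monitor and $\mu\in\Gamma$, averaging over $h'$ gives

$$\Pr{}^\mu(\omega\mid h)\le C\,Q(\omega\mid y_{<\tau}),\qquad \|\Pr{}^\mu(\xi_t\in\cdot\mid h,\omega)-\Pr{}^\mu(\xi_t\in\cdot\mid y_{<t})\|_1\le C\rho^{t-\tau}.\tag{2}$$

Fix the opponent. We call an agent *$\eta$-lazy* if it follows a policy $\mu_t\in\Gamma$ at step $t$ and changes it only at restarts. A restart occurs at step $t\ge1$ with a conditional probability that is at most $\eta$ and depends only on $\mu_{t-1}$ and $y_{<t}$. The choice of the new policy is unrestricted. Define the following functions of the signals:

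$$Z_t(\mu)=\frac{\Pr(y_{<t},\ \mu_t=\mu)}{Q(y_{<t})},\qquad Z_t^+(\mu)=\frac{\Pr(y_{<t+1},\ \mu_t=\mu)}{Q(y_{<t+1})},$$

$$H_t(\mu)=\frac{\Pr(y_{<t},\ \text{restart at }t,\ \mu_t=\mu)}{Q(y_{<t})},\qquad e_t(\mu)=\sum_{\tau=1}^t\rho^{t-\tau}H_\tau(\mu).$$

The sum $\bar Z_t=\sum_\mu Z_t(\mu)$ is the likelihood ratio of the signals, and $\sum_\mu H_t(\mu)\le\eta\bar Z_t$.

LEMMA 4.2 (EFFECT OF RESTARTS). *Suppose that Assumptions 2.1 and 2.2 hold and that the monitor is nonrevealing. For every $\eta$-lazy agent,*

$$Z_t(\mu)\,\big|\mathbb E[r_t(s_t,a_t)\mid y_{<t},\mu_t=\mu]-g_t(\mu)\big|\le Ce_t(\mu),\tag{3}$$

$$|Z_t^+(\mu)-Z_t(\mu)|\le Ce_t(\mu),\tag{4}$$

$$\mathbb E_Q\bar Z_t^2\le\exp(C\eta^2t).\tag{5}$$

PROOF OF THEOREM 4.1. Lemma 2.1 covers revealing monitors. For the upper bound, we may assume that $\eta^2T\le1$ and $\rho e^\eta\le(1+\rho)/2$, since otherwise the bound exceeds $T$ for a suitable $C$. We show that $(y_{<t},\mu_t)$ has nearly the law $Q(y_{<t})w_t(\mu)$, and then apply (1).

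*Step 1.* Let $\mathsf K_t$ be the stochastic matrix that takes $\mu_t$ to $\mu_{t+1}$. It is a function of $y_{<t}$, and $Z_{t+1}=Z_t^+\mathsf K_t$. When $\mathsf K_t$ is applied to $w_t$, both the retained mass and the redrawn mass are proportional to $w_{t+1}$. Hence $w_{t+1}=w_t\mathsf K_t$.

The algorithm is $\eta$-lazy, and $w_{t+1}\ge e^{-\eta}w_t$. For $\tau\le t$, it follows that

$$H_\tau(\mu)\le\eta\bar Z_\tau w_\tau(\mu)\le\eta\bar Z_\tau e^{\eta(t-\tau)}w_t(\mu).$$

By Minkowski's inequality and (5),

$$\mathbb E_Q\sum_\mu\frac{e_t(\mu)^2}{w_t(\mu)}\le\eta^2\,\mathbb E_Q\Big(\sum_{\tau=1}^t(\rho e^\eta)^{t-\tau}\bar Z_\tau\Big)^2\le C\eta^2.\tag{6}$$

*Step 2.* Let $\Phi_t=\mathbb E_Q\sum_\mu Z_t(\mu)^2/w_t(\mu)$, so that $\Phi_0=1$. The Cauchy–Schwarz inequality gives

$$\sum_\mu\frac{(Z_t^+\mathsf K_t)(\mu)^2}{(w_t\mathsf K_t)(\mu)}\le\sum_\mu\frac{Z_t^+(\mu)^2}{w_t(\mu)}.$$

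Moreover, $\mathbb E_Q[Z_t^+(\mu)\mid y_{<t}]=Z_t(\mu)$. Thus (4) and (6) imply $\Phi_{t+1}\le\Phi_t+C\eta^2$. Since $\mathbb E_Q\bar Z_t=1$, we obtain

$$\mathbb E_Q\|Z_t-w_t\|_1\le\sqrt{\Phi_t-1}\le C\eta\sqrt T.\tag{7}$$

*Step 3.* We have $\mathbb E_Q\sum_\mu e_t(\mu)\le\eta/(1-\rho)$. By (3) and (7),

$$\mathbb E\,r_t(s_t,a_t)\ge\mathbb E_Q\langle Z_t,g_t\rangle-C\eta\ge\mathbb E_Q\langle w_t,g_t\rangle-C\eta\sqrt T.$$

The expected total reward of $\mu$ is $\mathbb E_Q\sum_tg_t(\mu)$. Applying (1) to the losses $1-g_t$, for each signal sequence, bounds the regret by

$$\frac{\ln|\Gamma|}\eta+\frac{\eta T}2+C\eta T^{3/2}.$$

Our choice of $\eta$ gives the claim. □

## 5. A continuum of rates.

We next show that every exponent between $1/2$ and $3/4$ occurs.

### 5.1. The monitor and the algorithm.

Fix $\alpha>1$ and put $p=2^{-\alpha}$. There is one state, and $A=\{0,1\}$. *Round* $k$ consists of steps $2k$ and $2k+1$. It is *active*, written $u_k=1$, if at either of these steps the action differs from the preceding one. Otherwise, $u_k=0$.

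The monitor $\mathcal M_\alpha$ has a single possible signal at even steps. At the end of round $k$, it emits $(z_k,v_k)\in\{0,1\}\times\{-1,1\}$. The bit $z_k$ is a fresh coin with $\Pr(z_k=1)=p$. The sign $v_k$ has conditional mean

$$\tfrac14\,z_{k-1}(u_k-2u_{k-1}),\qquad\text{where } z_{-1}=u_{-1}=0.\tag{8}$$

Assumption 2.2 holds with $n=6$. A constant action makes the signs independent and fair, so $\mathcal M_\alpha$ is nonrevealing.

To keep the signs fair, the agent must double its probability of being active after every round with $z_k=1$. An initial probability $m$ can be doubled only $\log_2(1/m)$ times, and a run of that length has probability about $m^\alpha$. This is the mechanism by which random linear recursions produce power tails (Kesten [17]).

An *epoch* starts at each round $k$ with $z_{k-1}=0$. Its rounds have *ages* $0,1,\dots$, and it reaches age $j$ with probability $p^j$. The *base* of the epoch is the last action of its round of age $0$. Let $m$ be the conditional probability, given the earlier signals, that this round is active.

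The following *masking rule* governs the rounds of age $j\ge1$.

- If $2^jm>1$, the agent declares *failure* and never changes its action again.
- Otherwise, the round is active if the preceding round was. If the preceding round was inactive, the round is active with probability $2^{j-1}m/(1-2^{j-1}m)$, decided by a fresh coin.
- In an inactive round, the agent plays the base twice. In an active round, it plays the other action and then the base.

We combine this rule with gradient ascent (Zinkevich [26]) on the opponent's belief about the base.

**Algorithm 2 (Masked gradient ascent)**

(i) (*Initialize.*) In the first epoch, play action $0$. Thus $m_0=0$, and we put $f_0=0$.

(ii) (*Update.*) At the end of epoch $e$, let $G_e$ be the sum of $r_t(1)-r_t(0)$ over the epoch. Let $f_e'$ be the conditional probability, given the signals, that the base is $1$. Let $f_{e+1}$ be the point of $[0,1]$ nearest to $f_e'+\eta G_e$, and put $m_{e+1}=|f_{e+1}-f_e'|$.

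(iii) (*Switch.*) If $f_{e+1}>f_e'$, change a base $0$ to $1$ with probability $m_{e+1}/(1-f_e')$. If $f_{e+1}<f'_e$, change a base $1$ to $0$ with probability $m_{e+1}/f_e'$. Play the resulting base twice at age $0$.

(iv) (*Mask.*) For the rest of epoch $e+1$, follow the masking rule with $m=m_{e+1}$.

The agent computes $f_e'$ by Bayes' rule from the signals and rewards that it has seen.

### 5.2. Results.

THEOREM 5.1 (EVERY INTERMEDIATE EXPONENT). *Let $5/3\le\alpha\le3$ and $\gamma=2/(1+\alpha)$. For the monitor $\mathcal M_\alpha$ and all large $T$,*

$$c\,T^\gamma/\ln^2T\le R_T\le C\,T^\gamma.$$

As $\alpha$ ranges over $[5/3,3]$, $\gamma$ ranges over $[1/2,3/4]$. Together with Lemma 2.1 and Theorem 4.1, this proves our main result.

COROLLARY 5.1 (LEVELS OF OBLIVIOUSNESS). *The exponents of the MDPs and monitors that satisfy Assumptions 2.1 and 2.2 form exactly the set $[1/2,3/4]\cup\{1\}$.*

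The upper bound rests on the first lemma below, and the lower bound on the second.

LEMMA 5.1 (MASKING). *Suppose that the agent follows the masking rule in every epoch.*

(a) *The signals, stopped at failure, have the same law as under $Q$. Before failure, a round of age $j$ is active with probability $2^jm$, given the earlier signals. Given the signals before an epoch, it ends in failure with probability at most $m^\alpha$.*

(b) *Let $f^{(j)}$ be the conditional probability that the base is $1$, given the signals through age $j$. Let $v^{(i)}$ be the sign at age $i$. Before failure,*

$$f^{(j)}-f^{(0)}=\Delta\Big(\prod_{i=1}^j(1-v^{(i)}/4)-1\Big),$$

*where $\Delta$ is determined by the signals before the epoch, and $|\Delta|\le m$.*

LEMMA 5.2 (DETECTION OF ACTIVITY). *Let $T$ be large, $1\le K\le T/8$, and $B=2^\ell\in[T^{1/\alpha},T]$, with $K$ and $\ell$ integers. There is a function $\sigma\le K$ of the signals, with $\{k<\sigma\}$ determined before round $k$, that has the following property.*

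*Consider an agent whose policy regret is at most $R$ against every opponent. Fix rewards $r$ for the first $K$ rounds, followed by $\ell$ rounds of zero rewards. Let $\mathrm{Reg}(r)$ be the expected regret on these rounds. Let $\varepsilon$ be the total variation distance between the law of their signals and $Q$. Then*

$$R\ge \mathrm{Reg}(r)+\frac{T\varepsilon}2,\qquad \Pr(\sigma<K)\le\varepsilon+\frac1T,\qquad \mathbb E\sum_{k<\sigma}u_k\le\frac KB+\Lambda\varepsilon,\tag{9}$$

*where $\Lambda=C(\ln T)^3(\sqrt T+B^{\alpha-1})$.*

PROOF OF THEOREM 5.1. One step changes $R_T$ by at most $1$, so we may take $T$ even.

*Step 1: Failure is rare.* Run Algorithm 2 with $\eta=T^{-\gamma}$. Cut the game at failure or at the horizon, truncating the last epoch. There are at most $T$ epochs. The length of each is dominated by a geometric variable, and $m_{e+1}\le\eta|G_e|$. Hence

$$\mathbb E\,G_e^2\le C,\qquad\mathbb E\,m_e^b\le C\eta^b\quad\text{for }b\in\{1,2,\alpha\},$$

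where the terms of epochs that do not occur are zero. By Lemma 5.1(a), failure has probability at most $CT\eta^\alpha$, both for the agent and under $Q$. A constant action therefore earns at most $CT^2\eta^\alpha$ in expectation after the cut. Before the cut, it faces the same law of reward functions as the agent.

*Step 2: The upper bound.* The signs in an epoch are fair and independent of its length. By Lemma 5.1(b), given the signals before epoch $e$, the difference $f_e'-f_e$ has mean zero. Its second moment is at most $m_e^2\sum_j(17p/16)^j\le Cm_e^2$. For $x\in\{0,1\}$,

$$(f_{e+1}-x)^2\le(f_e-x)^2+2(f_e-x)(f'_e-f_e)-2\eta G_e(x-f_e)+2(f'_e-f_e)^2+2\eta^2G_e^2.$$

Summing and taking expectations gives

$$\mathbb E\sum_eG_e(x-f_e)\le\frac1{2\eta}+C\eta T.$$

The left side would be the regret against $x$ before the cut if action $1$ had conditional probability $f_e$ throughout epoch $e$. By Lemma 5.1, the true probability at age $j$ differs from $f_e$ by at most $2^{j+1}m_e$. Since $2p<1$, these differences cost at most $C\eta T$ in expectation. Thus

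$$R_T\le\frac1{2\eta}+C\eta T+CT^2\eta^\alpha\le CT^\gamma,$$

because $\gamma\ge1/2$ and $2-\alpha\gamma=\gamma$.

*Step 3: The lower bound.* For $\alpha=3$, use Lemma 2.1. For $\alpha<3$, we use blocks of random rewards, as in lower bounds under a switching budget (Altschuler and Talwar [1]). Let $B$ be the largest power of two not exceeding $T^\gamma/\ln^2T$, and put

$$M=\lceil T/B\rceil^2,\qquad d=\lfloor T/(8M)\rfloor,\qquad K=dM.$$

For large $T$, we have $B\ge T^{1/\alpha}$, $d\ge1$, $d\sqrt M\ge B/32$, and $K/B\le\sqrt M/8$. Since $\gamma\le3/4$ and $(1+\alpha)\gamma=2$,

$$d\Lambda\le \frac{C(\ln T)^3}{T}\big(B^2\sqrt T+B^{1+\alpha}\big)=o(T).$$

We may therefore assume that $2d\Lambda\le T/4$.

Divide the first $K$ rounds into $M$ blocks of $d$ rounds. In each block, an independent fair coin selects the action that pays $1$, and the other action pays $0$. A sum of $M$ fair signs has expected absolute value at least $\sqrt M/2$. The best constant action therefore earns at least $dM+d\sqrt M/2$ on average.

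The agent's first action in a block is independent of that block's coin. It keeps this action unless the block has an active round. Its average reward is thus at most

$$dM+2d\,\mathbb E\sum_{k<\sigma}u_k+2K\Pr(\sigma<K).$$

Average (9) over the coins, and let $\bar\varepsilon$ be the average of $\varepsilon$. We obtain

$$R\ge\frac{d\sqrt M}2-\frac{2dK}B-\frac{2K}T+\Big(\frac T2-2d\Lambda-2K\Big)\bar\varepsilon\ \ge\ \frac{d\sqrt M-1}4.$$

This is at least $cT^\gamma/\ln^2T$. □

## 6. On-trajectory reward observations.

Suppose now that the agent sees only $r_t(s_t,a_t)$ in place of $r_t$. Let $R_T^{\mathrm b}$ be the resulting minimax policy regret, so that $R_T^{\mathrm b}\ge R_T$. We run the bandit algorithm of Auer et al. [3] in phases, as in Arora et al. [2], but give the phases random lengths.

**Algorithm 3 (Bandit learning in random phases)**

(i) (*Initialize.*) Set $\eta=T^{-2/3}$, $\zeta=\sqrt{\eta/T}$, and $\hat L(\mu)=0$ for $\mu\in\Gamma$.

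(ii) (*Sample.*) Start a phase at step $0$, and independently with probability $\eta$ at each later step. Draw $\mu$ from $w\propto e^{-\zeta\hat L}$, and follow it during the phase.

(iii) (*Estimate.*) When the phase ends, add to $\hat L(\mu)$ the sum of $1-r_t(s_t,a_t)$ over the phase, divided by $w(\mu)$.

The algorithm does not use $P$, the monitor, or the signals.

THEOREM 6.1 (GAP FOR ON-TRAJECTORY OBSERVATIONS). *Suppose that Assumptions 2.1 and 2.2 hold. If the monitor is nonrevealing, then Algorithm 3 has policy regret $O(T^{5/6})$ against every opponent. Otherwise, $R_T^{\mathrm b}=\Omega(T)$.*

THEOREM 6.2 (SHARPNESS). *For $7/4\le\alpha<4$, the monitor $\mathcal M_\alpha$ has*

$$R_T^{\mathrm b}=T^{(\alpha+2)/(2\alpha+1)+o(1)}.$$

*In particular, every exponent in $(2/3,5/6]$ occurs.*

PROOF OF THEOREM 6.1. The second claim follows from Lemma 2.1. For the first, fix the opponent and $\mu\in\Gamma$. The expected loss of a phase that starts at history $h$ and uses $\mu$ is

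$$V_\tau(h)=\mathbb E^\mu\Big[\sum_{t=\tau}^{T-1}(1-\eta)^{t-\tau}\big(1-r_t(s_t,a_t)\big)\,\Big|\,h_\tau=h\Big]\in[0,1/\eta].$$

It depends on $h$ only through $\xi_\tau$ and $y_{<\tau}$. Let $\bar V_\tau=\mathbb E^\mu[V_\tau\mid y_{<\tau}]$. Both quantities vanish for $\tau\ge T$.

*Step 1.* Apply (1) to the loss estimates. The expected number of phases is at most $1+\eta T$, and each has $\mathbb E\langle w_i,l_i^2\rangle\le2|\Gamma|/\eta^2$, given its past. The agent's expected loss is therefore at most

$$V_0+\eta\sum_{\tau=1}^{T-1}\mathbb EV_\tau+C\sqrt{T/\eta}.$$

Since $(1-\eta)^t+\eta\sum_{\tau=1}^t(1-\eta)^{t-\tau}=1$, the expected loss of $\mu$ is $V_0+\eta\sum_{\tau=1}^{T-1}\mathbb E_Q\bar V_\tau$. The algorithm is $\eta$-lazy, so (5) gives $\mathbb E_Q|\bar Z_\tau-1|\le C\eta\sqrt T$. Hence $|\mathbb E\bar V_\tau-\mathbb E_Q\bar V_\tau|\le C\sqrt T$, and the regret is at most

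$$C\sqrt{T/\eta}+C\eta T^{3/2}+\eta\sum_{\tau<T}\mathbb E|V_\tau-\bar V_\tau|.\tag{10}$$

*Step 2.* Choose $k=O(\ln T)$ with $\rho^k\le1/T$. By definition, $V_\tau(h)$ is within $k$ of $\mathbb E^\mu[V_{\tau+k}\mid h]$. By the second part of (2), the latter is within $C\rho^k/\eta\le C$ of $\mathbb E^\mu[\bar V_{\tau+k}\mid h]$. The first part of (2) now gives

$$|V_\tau(h)-\bar V_\tau|\le Ck+C\,\mathbb E_Q\big[|\bar V_{\tau+k}-\bar V_\tau|\ \big|\ y_{<\tau}\big].$$

By the Cauchy–Schwarz inequality and (5),

$$\mathbb E|V_\tau-\bar V_\tau|\le Ck+C\|\bar V_{\tau+k}-\bar V_\tau\|_{L^2(Q)}.\tag{11}$$

*Step 3.* We have $\bar V_t=1-g_t(\mu)+(1-\eta)\mathbb E_Q[\bar V_{t+1}\mid y_{<t}]$. Thus the drift $D_t=\mathbb E_Q[\bar V_{t+1}-\bar V_t\mid y_{<t}]$ satisfies $|D_t|\le1$. Expanding squares and using $\bar V_T=0$,

$$\sum_{t<T}\mathbb E_Q(\bar V_{t+1}-\bar V_t)^2=-\bar V_0^2-2\sum_{t<T}\mathbb E_Q[\bar V_tD_t]\le\frac{2T}\eta.$$

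Split each increment into its drift and a martingale difference. Orthogonality of the differences and the Cauchy–Schwarz inequality yield

$$\sum_{\tau<T}\|\bar V_{\tau+k}-\bar V_\tau\|_{L^2(Q)}\le Tk+T\sqrt{2k/\eta}.$$

By (11), the last term of (10) is $O(T^{2/3}\sqrt{\ln T})$. The other two terms are $O(T^{5/6})$. □

For the lower bound, we use the following result of Dekel et al. [11, Theorem 1 and its extension to general switching costs in §5]. Consider a two-armed bandit with $N$ steps and switching cost $\lambda=N^q$, where $q\in(0,1)$ is fixed. For every randomized player, some fixed reward sequence makes the expected regret, including the switching costs, at least $\lambda^{1/3}N^{2/3}/\mathrm{polylog}(N)$.

PROOF OF THEOREM 6.2. Put $\gamma=(\alpha+2)/(2\alpha+1)$ and $\eta=T^{-3/(2\alpha+1)}$.

*Step 1: The upper bound.* Use the masking rule, with $m=0$ in the first epoch and $m=\eta$ in the others. A fresh coin decides whether a round of age $0$ is active. If it is, the agent first plays the opposite of its old base and then starts a new phase with a freely chosen base. It chooses the bases, including the first, as in Algorithm 3 with $\zeta=\sqrt{\eta/T}$. The losses exclude the first step of every active round.

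The activity indicators and the signals are independent of the randomness used to choose the bases. Conditionally on them, the rewards and the phases are fixed. Until failure, each round after the first starts a phase independently with probability $(1-p)\eta$. The expected sum of the squared phase lengths is therefore at most $CT/\eta$. By (1), the regret on the counted steps before failure is at most $C\sqrt{T/\eta}$.

By Lemma 5.1(a), the excluded steps cost at most $C\eta T$, and failure costs at most $CT^2\eta^\alpha$. All three terms are $O(T^\gamma)$, because $\alpha<4$.

*Step 2: The lower bound.* Apply Lemma 5.2 with $K=\lfloor T/8\rfloor$ and a power of two $B\in[1/\eta,2/\eta]$. Since $\alpha\ge7/4$, we have $\Lambda\le C(\ln T)^3B^{\alpha-1}$. For a small $\delta>0$, let

$$\lambda=(2K)^{(4-\alpha)/(2\alpha+1)-\delta}.$$

Then $\lambda\Lambda=o(T)$. Consider the bandit player that simulates the monitor, follows the agent in the rounds before $\sigma$, and then keeps its last action. It switches at most $2\sum_{k<\sigma}u_k$ times. By the cited result, for some rewards $r$,

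$$\mathrm{Reg}(r)+2K\Pr(\sigma<K)+2\lambda\,\mathbb E\sum_{k<\sigma}u_k\ge T^{\gamma-\delta/3-o(1)}.$$

For large $T$, we have $2K+2\lambda\Lambda\le T/2$. By (9), the left side is at most $R+1+2\lambda K/B=R+O(T^{\gamma-\delta})$. Since $\delta$ is arbitrary, the claim follows. □

## 7. Regret with respect to the realized rewards.

We return to full observation of the rewards and consider the steady-state regret of Yu et al. [25]. Let $\pi(\mu)$ be the stationary state-action distribution of $\mu$. Under Assumption 2.1, the set $\mathcal P=\{\pi(\mu):\mu\in\Sigma\}$ is the convex hull of $\{\pi(\mu):\mu\in\Gamma\}$ (Puterman [22, §8.9]). Define

$$\tilde R_T=\inf_{\text{agent}}\ \sup_{\text{opponent}}\ \mathbb E\Big[\max_{q\in\mathcal P}\sum_{t<T}\langle r_t,q\rangle-\sum_{t<T}r_t(s_t,a_t)\Big].$$

We assume that $n=1$, so that $y_t$ has a law $W(\cdot\mid s_t,a_t,s_{t+1})$. For a distribution $q$ on $S\times A$ with state marginal $\bar q$, let

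$$J_q(s',y)=\sum_{s,a}q(s,a)P(s'\mid s,a)W(y\mid s,a,s'),\qquad c_q(y)=\sum_{s'}J_q(s',y).$$

The relevant quantity is now the dependence between the signal and the next state:

$$\beta=\max_{q\in\mathcal P}\|J_q-\bar q\otimes c_q\|_1.$$

THEOREM 7.1 (REALIZED REWARDS). *Suppose that Assumptions 2.1 and 2.2 hold with $n=1$. For $T\ge2$,*

$$c(\sqrt T+\beta T)\le\tilde R_T\le C(\sqrt T+\beta T),$$

*where $c$ is absolute, and $C$ depends only on the MDP and $\kappa$. The upper bound is attained by an agent that uses neither $W$ nor the signals.*

REMARK 7.1. Yu et al. [25] mention an opponent that observes visits to particular states. Suppose that it receives a noisy but informative indicator of $\{s_t\in S_0\}$. Then sublinear regret is possible exactly when, in the steady state of every stationary policy, this event is independent of $s_{t+1}$.

REMARK 7.2. The condition $\beta=0$ is a controlled version of the independence property in Burke's theorem (Burke [6], Kelly [16]). Consider a finite-buffer queue in which a step is an arrival with probability $\lambda>0$, a service attempt with probability equal to the action $a\in(0,1-\lambda)$, and idle otherwise. Flow balance gives $\sum_a a\,q(i+1,a)=\lambda\bar q(i)$ below capacity. Hence a customer leaves, served or rejected, and the next state is $i$ with probability $\lambda\bar q(i)$, for every $i$. An opponent that watches these departures through noise has $\beta=0$.

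PROOF OF THEOREM 7.1. Let $b_t$ be the conditional law of $(s_t,a_t)$ given $y_{<t}$.

*Step 1: The lower bound.* Let $q$ attain $\beta$. Since $b_t$ does not depend on $r_t$, the opponent can choose $r_t=\mathbf 1\{q>b_t\}$. The regret is then at least $\frac12\sum_t\mathbb E\|b_t-q\|_1$. By the triangle inequality,

$$\beta\le2\|b_t-q\|_1+\|J_{b_t}-\bar q\otimes c_{b_t}\|_1=2\|b_t-q\|_1+\mathbb E\big[\|\bar b_{t+1}-\bar q\|_1\ \big|\ y_{<t}\big].$$

Taking expectations and summing over $t\le T-2$ gives $\tilde R_T\ge\beta(T-1)/6$. The oblivious rewards in the proof of Lemma 2.1 give $\tilde R_T\ge\sqrt T/4$.

*Step 2: The upper bound.* We optimize over stationary distributions, as in Dick et al. [12]. Let $w_t$ be the exponential weights on $\Gamma$ for the losses $1-\langle r_t,\pi(\mu)\rangle$, with rate $\eta=T^{-1/2}$. Put $q_t=\sum_\mu w_t(\mu)\pi(\mu)$, and use the rule $\nu_t(a\mid s)=q_t(s,a)/\bar q_t(s)$. By (1), the regret is at most $C\sqrt T+\sum_t\mathbb E\|\bar b_t-\bar q_t\|_1$.

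We have $\|q_{t+1}-q_t\|_1\le2\eta$ and $\nu_{t+1}\ge e^{-2\eta}\nu_t$. Thus Lemma 4.1 applies with $p_1=e^{-2L^2}p_0$. Fix the signals, and let $F_{\tau,t}(x)$ be the conditional law of $s_t$ given $y_\tau,\dots,y_{t-1}$ when $s_\tau$ has law $x$. This is a mixture of the laws $F_{\tau,t}(\delta_s)$, with weights proportional to $x(s)$ times the likelihood of the signals from $s$. The two parts of Lemma 4.1 therefore give

$$\|F_{\tau,t}(x)-F_{\tau,t}(x')\|_1\le C\rho^{t-\tau}\|x-x'\|_1.$$

Moreover, $F_{\tau,\tau+1}(\bar q_\tau)=J_{q_\tau}(\cdot,y_\tau)/c_{q_\tau}(y_\tau)$ is within $\beta/\kappa+2\eta$ of $\bar q_{\tau+1}$. Since $\bar b_t=F_{0,t}(\delta_{s_0})$, telescoping the terms $F_{\tau,t}(\bar q_\tau)$ yields

$$\|\bar b_t-\bar q_t\|_1\le C(\rho^t+\beta+\eta).$$

Summing over $t$ completes the proof. □

## 8. Conclusions.

Under noisy finite-window monitoring, an opponent with unlimited memory prevents sublinear policy regret only if it can distinguish two competing policies. If it cannot, its remaining power comes from detecting that the agent is learning. This power produces a full interval of regret exponents, followed by a gap. For regret against the realized rewards, what matters instead is the opponent's ability to predict the state.

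Several questions remain. We do not know how to compute the exponent of a given nonrevealing monitor, or whether the gap persists when policies have transient states. With on-trajectory observations, we have not determined which exponents in $(1/2,2/3]$ occur. Finally, Algorithms 1 and 3 keep a weight for every deterministic policy, and polynomial-time algorithms with the same rates would be desirable.

## Appendix. Proofs.

PROOF OF LEMMA 2.1. Fix an action. At each step, let an independent fair coin decide whether this action pays $1$ and all others pay $0$, or the reverse. Every agent earns $T/2$ on average. A sum of $T$ fair signs has expected absolute value at least $\sqrt T/2$. The best constant action therefore earns at least $T/2+\sqrt T/4$ on average, and some fixed sequence of coins gives the first claim.

The second claim uses the punishment idea of Arora et al. [2]. For a revealing monitor, there are $t_0$, an event $E$ determined by $y_{<t_0}$, and $\mu,\mu'\in\Gamma$ with $\delta=\Pr^\mu(E)-\Pr^{\mu'}(E)>0$. Consider two opponents that pay nothing before $t_0$. Afterward, one pays $\mathbf 1_E$ at every state and action, and the other pays $1-\mathbf 1_E$. The agent gives $E$ the same probability against both. Its two regrets thus sum to at least $\delta(T-t_0)$. □

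PROOF OF LEMMA 4.1. Fix the signals, which also fixes the rules. Put $d=L+n-1$ and $\theta=p_1\kappa^d$. Let $\Pi_u$ be the transition matrix from $\xi_u$ to $\xi_{u+d}$ under these rules, without conditioning on the signals. The window $\xi_{u+d}$ begins with $s_{u+L}$, so every row of $\Pi_u$ dominates $p_1$ times every other row.

Let $M_u$ be the corresponding matrix in which each path is also weighted by the probabilities of its $d$ signals. Then $\kappa^d\Pi_u\le M_u\le\Pi_u$, and hence

$$M_u(\xi,\cdot)\ge\theta M_u(\xi',\cdot)\quad\text{for all }\xi,\xi'.\tag{12}$$

Let $\psi_u(\xi)$ be the probability of $y_u,\dots,y_{t-1}$ when $\xi_u=\xi$. If $t-u\ge d$, then $\psi_u=M_u\psi_{u+d}$. Otherwise, $\kappa^d\le\psi_u\le1$. In both cases, $\psi_u(\xi)\ge\theta\psi_u(\xi')$, which proves the first claim.

Conditionally on $\omega$, the windows at times $\tau,\tau+d,\dots$, up to $t$, form a Markov chain with kernels $M_u(\xi,\xi'')\psi_{u+d}(\xi'')/\psi_u(\xi)$. By (12) and the bound on $\psi_u$, each row of such a kernel dominates $\theta^2$ times every other row. Each kernel therefore contracts total variation by a factor of at most $1-\theta^2$. The remaining steps up to $t$ apply a common stochastic kernel. The distance in the second claim is thus at most $2(1-\theta^2)^{\lfloor(t-\tau)/d\rfloor}$. □

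PROOF OF LEMMA 4.2. Let $b^\mu_t$ be the law of $(s_t,a_t,y_t)$ given $y_{<t}$ under $\Pr^\mu$. Split the event $\{y_{<t},\mu_t=\mu\}$ according to the last restart $\tau\le t$ and the history $h$ at that step. The probability of avoiding later restarts is a factor at most $1$ that depends only on $\tau$, $\mu$, and $y_{<t}$. It does not affect the conditional law of $(s_t,a_t,y_t)$.

On the part with no restart, this conditional law is exactly $b_t^\mu$. On the part indexed by $(\tau,h)$, it is within $C\rho^{t-\tau}$ of $b_t^\mu$, by the second part of (2). By the first part of (2), the parts with a given $\tau$ have total probability at most $CH_\tau(\mu)Q(y_{<t})$. Consequently,

$$Z_t(\mu)\,\big\|\Pr\big((s_t,a_t,y_t)\in\cdot\mid y_{<t},\mu_t=\mu\big)-b_t^\mu\big\|_1\le Ce_t(\mu).$$

Integrating $r_t$ gives (3). The signal marginal of $b_t^\mu$ is $Q(\cdot\mid y_{<t})$, whose entries are at least $\kappa$. Dividing by it gives (4).

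Under $Q$, the process $\bar Z_t$ is a martingale with $\bar Z_0=1$, so its second moment is nondecreasing. Summing (4) over $\mu$ gives

$$|\bar Z_{t+1}-\bar Z_t|\le C\eta\sum_{\tau=1}^t\rho^{t-\tau}\bar Z_\tau.$$

By Minkowski's inequality, $\mathbb E_Q\bar Z_{t+1}^2\le(1+C\eta^2)\mathbb E_Q\bar Z_t^2$. This proves (5). □

PROOF OF LEMMA 5.1. All probabilities below are conditional on the signals seen so far. At age $0$, the signal is independent of the agent's actions, and the round is active with probability $m$.

Suppose that the round of age $j-1$ is active with probability $m'=2^{j-1}m\le1/2$. At age $j$, there are three cases. By (8), they have the following probabilities and mean signs.

| Case | Probability | Mean of the sign |
|---|---|---|
| Already active | $m'$ | $-1/4$ |
| Newly active | $m'$ | $1/4$ |
| Inactive | $1-2m'$ | $0$ |

The sign $v$ is therefore fair. After it is observed, the first two cases have probabilities $m'(1-v/4)$ and $m'(1+v/4)$, whose sum is $2m'$. Induction proves the first two assertions of (a). If $j$ is the least integer with $2^jm>1$, failure has probability at most $p^j=2^{-\alpha j}<m^\alpha$. If $m=0$, there is no failure.

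For (b), we may assume that $m\le1/2$, since otherwise only age $0$ precedes failure. Let $x$ be the base, and let $\varphi$ be its conditional mean given that the round of age $0$ is inactive. The coins of the masking rule are independent of $x$. Hence, at every later age, $x$ has mean $\varphi$ in both the newly active case and the inactive case.

Let $\Delta_j$ be the conditional expectation of $(x-\varphi)\mathbf 1\{\text{active at age }j\}$ after the signal of age $j$. Then $f^{(j)}=\varphi+\Delta_j$ and $|\Delta_0|\le m$. Only the first case contributes to $\Delta_j$, so $\Delta_j=\Delta_{j-1}(1-v^{(j)}/4)$. Take $\Delta=\Delta_0$. □

PROOF OF LEMMA 5.2. Choose an event $E$ concerning the signals of the first $K+\ell$ rounds with $Q(E)-\Pr(E)=\varepsilon$. After these rounds, let both actions pay $\mathbf 1_E$. At least $T/2$ steps remain, which proves the first inequality of (9).

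We now define $\sigma$. Let $I_{k,j}=z_kz_{k+1}\cdots z_{k+j-1}$, with $I_{k,0}=1$. For $1\le j\le\ell$, put

$$Y_j(i)=\sum_{k\ge0:\ k+j<i}I_{k,j}v_{k+j},\qquad n_j=Tp^j+3\ell\ln T,\qquad\theta_j=\sqrt{6n_j\ln T}.$$

Let $\sigma$ be the least $i\le K$ such that $|Y_j(i)|>\theta_j$ for some $j$, and let $\sigma=K$ if there is none. The event $\{k<\sigma\}$ is determined before round $k$.

Splitting by $k\bmod j$ expresses $\sum_{k<K}I_{k,j}$ as a sum of $j$ binomial variables. A binomial variable $X$ satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$, so it exceeds $2\mathbb EX+3\ln T$ with probability at most $T^{-3}$. Hence $\sum_{k<K}I_{k,j}\le n_j$, except with probability at most $jT^{-3}$.

Under $Q$ and given the bits $z$, the nonzero terms of $Y_j$ are independent fair signs. If there are at most $n_j$ of them, the maximal Hoeffding inequality bounds the probability that $|Y_j|$ crosses $\theta_j$ by $2T^{-3}$. Therefore $Q(\sigma<K)\le\ell(\ell+2)T^{-3}\le1/T$. This proves the second inequality.

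For the third, define

$$X_j=\sum_{k<\sigma}I_{k,j}v_{k+j},\qquad U_j=(2p)^{-j}\,\mathbb E\sum_{k<\sigma}I_{k,j}u_{k+j}.$$

For $j\ge1$, the coin $z_{k+j-1}$ is independent of $\mathbf 1\{k<\sigma\}I_{k,j-1}u_{k+j-1}$. By (8),

$$4\,\mathbb EX_j=\mathbb E\sum_{k<\sigma}I_{k,j}(u_{k+j}-2u_{k+j-1})=(2p)^j(U_j-U_{j-1}).$$

The sum $X_j$ differs from $Y_j(\sigma-1)$ by at most $j+1$ terms, so $|X_j|\le\theta_j+\ell+1$. Since $\mathbb E_QX_j=0$, it follows that $|\mathbb EX_j|\le2\varepsilon(\theta_j+\ell+1)$. Also, $U_\ell\le(2p)^{-\ell}Kp^\ell=K/B$. Telescoping gives

$$\mathbb E\sum_{k<\sigma}u_k=U_0\le\frac KB+8\varepsilon\sum_{j=1}^\ell(2p)^{-j}(\theta_j+\ell+1).$$

The $j$th term of the sum is at most $C(\ln T)^2\big(2^{j(\alpha/2-1)}\sqrt T+2^{j(\alpha-1)}\big)$. Since $\sqrt T\le B^{\alpha/2}$, this is at most $C(\ln T)^2(\sqrt T+B^{\alpha-1})$. There are $\ell\le\log_2T$ terms, which proves the third inequality. □
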